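# Relay: How Far Back Must a Learning Rate Tuner Look?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergradient methods tune a learning rate by correlating each gradient with a few recent ones. Mechanic and other parameter-free methods correlate it with the entire past. We determine what this difference is worth, up to logarithmic factors, for Lipschitz convex problems with bounded stochastic gradients and an unknown distance to the comparator. We study methods whose iterates are arbitrary affine combinations of past gradients, but whose coefficients depend only on products of gradients at most $k$ queries apart.

If products are formed within disjoint episodes, the optimal rate after $T$ queries is $(kT)^{-1/4}$. If they are formed within a sliding window, it is $\max\{(k^2T)^{-1/4},T^{-1/2}\}$. For adversarial gradients, the optimal average regret of deterministic sliding-window methods is $k^{-1/2}$. Thus one-step hypergradient information supports the rate $T^{-1/4}$ and nothing better, while a window of about $\sqrt T$ is necessary and sufficient to recover the rate of tuned SGD. The stochastic upper bounds are attained by a new algorithm, Relay, which takes linear time per query.

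## 1 Introduction

Consider minimizing a convex function $F:\mathbb R^d\to\mathbb R$, starting from the origin. For $t=1,\dots,T$, a stochastic first-order method does the following:

1. Choose a point $x_t$.
2. Receive an unbiased estimate $g_t$ of a subgradient of $F$ at $x_t$, with $\|g_t\|\le1$.
3. Update its state, including its learning rate.

SGD comes within $\|u\|/\sqrt T$ of $F(u)$ if its learning rate is $\|u\|/\sqrt T$. Since $\|u\|$ is unknown, one would like to infer the learning rate from the gradients.

Two families of rules do this with similar-looking statistics. Hypergradient descent [2, 3] raises the learning rate when $\langle g_t,g_{t-1}\rangle>0$, and related rules go back to Kesten [4]. Mechanic, due to Cutkosky, Defazio and Mehta [1], uses the inner product of $g_t$ with the sum of *all* earlier updates. Its authors interpret this as a hypergradient over the whole run. They also observe that guarantees for ordinary hypergradient schemes have been hard to obtain, and that provable methods tend to be built differently.

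We show that short-range statistics do not contain the information needed for such guarantees. We also determine how much they do contain. Informally, a method has *horizon* $k$ if its tuning decisions use only products of gradients at most $k$ queries apart. Its iterates may depend on arbitrarily old gradients. The table gives the optimal error per unit of $\|u\|$, in the worst case over dimensions and up to logarithms, when $\|u\|$ ranges over a sufficiently wide interval of ratio polynomial in $T$.

| Gradients | Products available | Optimal rate | Horizon needed for $T^{-1/2}$ |
|---|---|---|---|
| stochastic | within disjoint episodes | $(kT)^{-1/4}$ | $T$ |
| stochastic | within a sliding window | $\max\{(k^2T)^{-1/4},T^{-1/2}\}$ | $\sqrt T$ |
| adversarial, deterministic methods | within a sliding window | $k^{-1/2}$ | $T$ |

A heuristic explains the first row. If the mean gradient has norm $\mu$, each inner product has mean $\mu^2$ and noise of order one. Averaging $kT$ of them resolves $\mu^2$ down to $(kT)^{-1/2}$.

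The second row beats this count. A sliding window also offers only about $kT$ products, yet it is worth as much as episodes of length $k^2$. In a direction with little noise, a short measurement is already accurate. In a direction with much noise, new gradients keep pointing along that direction, so an old vector can be rewritten in terms of them and measured for longer. Relay exploits both cases without estimating any covariance.

Short-horizon bias was identified by Wu, Ren, Liao and Grosse [5], who studied greedy tuning on noisy quadratics and in experiments. Chu, Gao, Ye and Udell [6] prove guarantees for hypergradient descent on smooth problems with exact gradients. Das, Patel, Razaviyayn and Mirrokni [7] optimize the horizon of a bilevel method for data weighting. These works analyze particular procedures. Parameter-free methods [8–12] reach $\tilde O(\|u\|/\sqrt T)$ using long-range statistics, such as the norm of the gradient sum or the distance travelled. Carmon and Hinder [13] show that some logarithmic overhead is unavoidable in expectation. To our knowledge, neither a minimax lower bound in terms of the horizon nor a matching algorithm was known.

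We use several existing ideas. Estimating a function difference by a gradient at a random point of a segment is standard in nonsmooth optimization [14, 15]. Our pair of slow and fast iterates generalizes Lookahead [16]. Choosing among scales with confidence bounds is in the spirit of [17]. Rewriting a vector in terms of retained examples appears in budgeted kernel learning [18]. Our rewriting step alternates small rotations with Kaczmarz-type updates, and is modeled on the quantum Zeno effect as used in interaction-free measurement [19].

## 2 Background: Tuning with a Limited Horizon

An *instance* consists of a convex 1-Lipschitz function $F:\mathbb R^d\to\mathbb R$ and an oracle. The oracle's answer satisfies $\|g_t\|\le1$, and its conditional mean given the history and $x_t$ lies in $\partial F(x_t)$. The noise distribution may otherwise depend on the history. Norms are Euclidean, and $\odot$ is the entrywise product.

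### 2.1 Horizons

A *method* produces queries $x_1,\dots,x_T$ and an output $\hat x=x_{T+1}$ of the form
$$
x_t=c_t+\sum_{i<t}C_{t,i}\,g_i .\tag{1}
$$
The vectors $c_t$ and matrices $C_{t,i}$ are arbitrary measurable functions of internal randomness and of the products $g_i\odot g_j$ over *visible* pairs $i\le j<t$. For $1\le k\le T$ we consider two notions of visibility.

- **Sliding horizon $k$.** A pair is visible if $j-i\le k$.
- **Episodic horizon $k$.** Time is divided in advance into intervals of at most $k+1$ queries. A pair is visible if it lies in one interval.

Form (1) permits any momentum, weight decay, averaging, restarting or rescaling of the displacement. AdaGrad and Adam use only $g_t\odot g_t$ to set their coefficients. Hypergradient descent on SGD, with a global or per-coordinate learning rate, has sliding horizon 1. Mechanic applied to SGD uses products at every lag. Our algorithms will need only scalar coefficients and inner products.

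### 2.2 The Optimal Rates

Fix $r>0$, a lower estimate of the relevant distance. It plays the role of Mechanic's initial scale. Write $\|u\|_r=\max\{\|u\|,r\}$ and
$$
\varepsilon_k=\begin{cases}(kT)^{-1/4}&\text{for an episodic horizon,}\\[2pt] \max\{(k^2T)^{-1/4},\,T^{-1/2}\}&\text{for a sliding horizon.}\end{cases}
$$
Throughout, $C$ denotes a universal constant.

**Theorem 1 (upper bound).** *For either kind of horizon and every $T,k,r$ and $\delta\in(0,1)$, Relay is a method with horizon $k$ that has the following property. On every instance, with probability at least $1-\delta$, simultaneously for all $u\in\mathbb R^d$,*
$$
F(\hat x)-F(u)\le C\,\ell\,\Big(\ln\frac{5\ell(\ell+1)}{\delta}\Big)^{3/4}\varepsilon_k\,\|u\|_r,
\qquad \ell=1+\Big\lceil\log_2\frac{\|u\|_r}{r}\Big\rceil .
$$
*On the same event, $\max_{t\le T+1}\|x_t\|\le T^2\|u^\star\|_r$ for every minimizer $u^\star$ of $F$.*

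**Theorem 2 (lower bound).** *Consider a method with horizon $k$ of either kind, and let $\varepsilon>0$. Suppose that one of the following conditions holds on all instances of dimension at most $2k$.*

*(a) For every $u$ with $\|u\|\le25T^2r$, with probability at least $0.9$,*
$$F(\hat x)-F(u)\le\varepsilon\|u\|_r .$$

*(b) For a fixed $M\ge1$ and every minimizer $u^\star$ with $\|u^\star\|\le6MT^2r$, with probability at least $0.9$,*
$$F(\hat x)-F(u^\star)\le\varepsilon\|u^\star\|_r\quad\text{and}\quad\max_{t\le T+1}\|x_t\|\le M\|u^\star\|_r .$$

*Then $\varepsilon\ge\varepsilon_k/8$. The hard instances use gradients of i.i.d. convex, piecewise linear sample losses.*

Condition (a) is the comparator-by-comparator guarantee usual in parameter-free learning. Condition (b) concerns only minimizers, but also asks that the method not diverge. Theorem 1 matches both up to logarithms, taking $M=T^2$ in (b).

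Mechanic is analyzed through the regret $\mathcal R(u)=\sum_{t\le T}\langle g_t,x_t-u\rangle$ on arbitrary sequences with $\|g_t\|\le1$. The next theorem shows that this route cannot give a sublinear bound at any constant horizon.

**Theorem 3 (adversarial gradients).** *There is a deterministic method with sliding horizon $k$ such that, for all sequences and all $u$,*
$$\mathcal R(u)\le C\,Tk^{-1/2}\,\|u\|_r\ln(2+\|u\|/r).$$
*Conversely, suppose a deterministic method with sliding horizon $k$ has $\mathcal R(u)\le\varepsilon T\|u\|_r$ for all sequences in $\mathbb R^{k+1}$ and all $\|u\|\le2T^2r$. Then $\varepsilon\ge1/(2\sqrt{k+1})$.*

### 2.3 Measuring Progress with Gradients

Let $\mathrm{Probe}(w,s)$ draw $\omega$ uniformly from $[0,1]$ and return the oracle's answer at $w+\omega s$. Conditionally on the history before the draw,
$$
\mathbb E\,\langle \mathrm{Probe}(w,s),s\rangle=F(w+s)-F(w).\tag{2}
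$$
Indeed, $\omega\mapsto F(w+\omega s)$ is convex and Lipschitz. At almost every $\omega$, its derivative equals $\langle h,s\rangle$ for every $h\in\partial F(w+\omega s)$, and integrating gives (2).

A method with a short horizon can evaluate this inner product whenever $s$ is a known combination of recent gradients.

## 3 The Relay Algorithm

Relay tries distance scales $R=r,2r,4r,\dots$ in turn. Each run produces candidate points with *scores*, which are upper confidence bounds on $F(\text{candidate})-F(0)$. The output is the candidate with the lowest score.

**Algorithm 1: Relay**

1. Record the candidate $0$ with score $0$.
2. For $j=1,2,\dots$:
   1. Set $R_j=2^{j-1}r$, $\;N_j=\lfloor T/(3j(j+1))\rfloor$ and $\iota_j=\ln(5j(j+1)/\delta)$.
   2. If $N_j=0$, leave the loop. Otherwise call $\mathrm{Run}(R_j,N_j,\iota_j)$.
   3. If the lowest score so far is at least $-R_j/\sqrt T$, leave the loop.
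3. Output the candidate with the lowest score.

Within a run, the iterate is $y=w+q$. The *anchor* $w$ contains old gradients and never appears in an inner product. The *offset* $q$ is a combination of recent gradients, and SGD steps act on it. After every $n$ steps, a *handoff* removes part of $q$ and moves the anchor by $\rho$ times that part. The move is measured using (2), so a scalar $A$ can track $F(w)-F(0)$. The parameters $n$ and $\kappa$ are specified in Section 3.1.

**Algorithm 2: $\mathrm{Run}(R,N,\iota)$**

1. Set $w=q=0$, $A=E=0$, and
$$\rho=\min\Big\{\frac12,\frac1{\kappa\sqrt{N\iota}}\Big\},\qquad \sigma=\frac{R}{8\sqrt{\rho N\iota}},\qquad H=48\sigma\sqrt{N\iota},\qquad W=5H\sqrt{N\iota}.$$
2. For $t=1,\dots,N$:
   1. Set $y_t=w+q$ and $L_t=A+\langle\mathrm{Probe}(w,q),q\rangle$.
   2. Record the candidate $\bar y_t=\frac1t\sum_{i\le t}y_i$ with score $U_t=\frac1t\big(W+\sum_{i\le t}L_i\big)$.
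   3. Query a gradient $g$ at $y_t$. Set $E\leftarrow E+\sigma^2\|g\|^2-2\sigma\langle g,q\rangle$, and then $q\leftarrow q-\sigma g$.
   4. If $E>H^2$, end the run.
   5. If $n$ divides $t$, perform a handoff:
      - For $j=1,\dots,n$, choose a step $s_j$ and obtain $\gamma_j=\mathrm{Probe}(w,\rho s_j)$. Set $A\leftarrow A+\rho\langle\gamma_j,s_j\rangle$ and $w\leftarrow w+\rho s_j$.
      - Replace $q$ by $q'=q-\sum_js_j$.

### 3.1 The Handoff

The steps must remove the old gradients from the representation of $q$ while keeping the measurements $\langle\gamma_j,s_j\rangle$ small. We use two rules.

The **plain handoff** takes $s_j=q/n$. For this rule, set $\kappa=n^{-1/2}$.

The **rotating handoff** starts from $\theta=\pi/(2n)$, $p_0=(1-1/n)q$ and $v_0=0$. At step $j$ it computes
$$
p_j=\cos\theta\;p_{j-1}-\sin\theta\;v_{j-1},\qquad
\tilde v_j=\sin\theta\;p_{j-1}+\cos\theta\;v_{j-1},\qquad
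s_j=\frac q{n^2}+p_{j-1}-p_j .
$$
After receiving $\gamma_j$, it sets
$$
\alpha_j=\langle\gamma_j,\tilde v_j\rangle,\qquad v_j=\tilde v_j-\alpha_j\gamma_j .
$$
For this rule, set $\kappa=4/n$.

Without the corrections $\alpha_j\gamma_j$, the pair $(p,v)$ makes a quarter turn and all of $q$ is handed off. In a noisy direction, the corrections keep resetting $v$, so the rotation stalls and little is measured. What remains in that direction is then expressed through the new gradients.

**Lemma 4.** *For either rule and any $\gamma_1,\dots,\gamma_n$ of norm at most one,*
$$
\|s_j\|\le\kappa\|q\|,\qquad \Big\|\sum_{i\le j}s_i\Big\|\le2\|q\|,\qquad
\sum_{j=1}^n\langle\gamma_j,s_j\rangle^2\le\kappa^2\big(\|q\|^2-\|q'\|^2\big).
$$
*The plain rule gives $q'=0$. The rotating rule gives*
$$q'=\sum_{j=1}^n\sin\big((n-j)\theta\big)\,\alpha_j\gamma_j .\tag{3}$$

*Proof.* The plain case is immediate. In the rotating case, $\sum_{i\le j}s_i=jq/n^2+p_0-p_j$, so $q'=p_n$. Unrolling the rotations gives
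$$p_n=\cos(n\theta)\,p_0+\sum_j\sin((n-j)\theta)\,\alpha_j\gamma_j.$$
Since $\cos(n\theta)=0$, this is (3).

Rotations preserve $\|p\|^2+\|v\|^2$, and
$$\|v_j\|^2=\|\tilde v_j\|^2-(2-\|\gamma_j\|^2)\alpha_j^2\le\|\tilde v_j\|^2-\alpha_j^2.$$
Hence $\|p_j\|$ and $\|\tilde v_j\|$ are at most $\|p_0\|$, which gives the bound on partial sums. Also $\|p_n\|^2+\sum_j\alpha_j^2\le\|p_0\|^2\le(1-1/n)\|q\|^2$, that is,
$$
\|q\|^2-\|q'\|^2\ge\sum_{j=1}^n\Big(\alpha_j^2+\frac{\|q\|^2}{n^2}\Big).\tag{4}
$$

Inverting the rotation gives $p_{j-1}=\cos\theta\,p_j+\sin\theta\,\tilde v_j$. Therefore $s_j=\sin\theta\,\tilde v_j+e_j$, where $e_j=q/n^2-(1-\cos\theta)p_j$ satisfies
$$\|e_j\|\le\Big(1+\frac{\pi^2}8\Big)\frac{\|q\|}{n^2}\le\frac94\cdot\frac{\|q\|}{n^2}.$$
It follows that $\|s_j\|\le(\frac\pi2+\frac94)\|q\|/n\le4\|q\|/n$. By Cauchy–Schwarz,
$$
\langle\gamma_j,s_j\rangle^2\le\frac1{n^2}\Big(\frac\pi2|\alpha_j|+\frac94\cdot\frac{\|q\|}n\Big)^2\le\frac{16}{n^2}\Big(\alpha_j^2+\frac{\|q\|^2}{n^2}\Big).
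$$
Summing over $j$ and using (4) finishes the proof. ∎

We can now choose $n$ to respect the horizon.

- **Episodic horizon, or sliding horizon $k\le2$.** Use the plain rule with $n=\lfloor(k+2)/3\rfloor$. Every block of $n$ steps begins with $q=0$, so its first probe can be omitted. The block and its handoff then use $3n-1\le k+1$ queries, and need no product with an earlier gradient. Dummy queries keep the episode boundaries fixed when a run ends early. Here $\kappa\le\sqrt{3/k}$.
- **Sliding horizon $k\ge3$.** Use the rotating rule with $n=\lfloor(k+1)/4\rfloor$. By (3), every block begins with $q$ equal to a known combination of the preceding $n$ gradients. The block and its handoff use $3n$ more queries. All inner products therefore reduce to pairs at lag at most $4n-1\le k$. Here $\kappa\le24/k$.

### 3.2 The Use of Two Learning Rates

A gradient first moves the iterate at rate $\sigma$. Once it has been handed off, its effect has shrunk to $\rho\sigma$. This gap produces a negative term in the regret, which controls the measurement noise.

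Put $z=w+\rho q$, so that $y=z+(1-\rho)q$. Handoffs leave $z$ and $E$ unchanged. An SGD step changes $z$ by $-\rho\sigma g$, and changes $E$ by exactly the change in $\|q\|^2$. Thus
$$
E=\|q\|^2+\sum_{\text{past handoffs}}\big(\|q_{\rm before}\|^2-\|q_{\rm after}\|^2\big),\tag{5}
$$
and each term of the sum is nonnegative by Lemma 4. For a comparator $u$, define
$$
\Phi=\frac{\|z-u\|^2}{2\rho\sigma}+\frac{(1-\rho)E}{2\sigma}\ \ge 0.
$$
Let $\Phi_t$ be its value before step $t$, and let $g^{(t)}$ be the gradient queried at $y_t$.

**Lemma 5.** *For any gradients, any $\sigma>0$ and any $\rho\in(0,1)$,*
$$
\langle g^{(t)},y_t-u\rangle=\Phi_t-\Phi_{t+1}+\frac\sigma2\|g^{(t)}\|^2,\qquad \|y_t-u\|^2\le2\sigma\Phi_t .
$$

*Proof.* Write $g=g^{(t)}$, and let $z^+,E^+$ be the values after the step. Then
$$
\langle g,z-u\rangle=\frac{\|z-u\|^2-\|z^+-u\|^2}{2\rho\sigma}+\frac{\rho\sigma}2\|g\|^2,\qquad
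\langle g,q\rangle=\frac{E-E^+}{2\sigma}+\frac\sigma2\|g\|^2 .
$$
Adding $1-\rho$ times the second identity to the first proves the first claim. For the second, convexity of the squared norm and $\|q\|^2\le E$ give
$$\Big\|\rho\,\frac{z-u}\rho+(1-\rho)q\Big\|^2\le\frac{\|z-u\|^2}\rho+(1-\rho)E=2\sigma\Phi_t.\qquad∎$$

By Lemma 4 and (5), the squared measurements in $A$ sum to at most $\rho^2\kappa^2E$. So the scores are accurate while $E$ is small. If $E$ becomes large, Lemma 5 shows that the run has already made substantial progress. Appendix B turns this dichotomy into a proof of Theorem 1.

### 3.3 Runtime and Memory Cost

A run uses at most $3N$ queries, and $\sum_j3N_j\le T$. Each query requires $O(d)$ arithmetic operations. Only a constant number of vectors are stored: the anchor, the offset, the handoff state, a running average and the best candidate. No Gram matrix is formed.

## 4 Lower Bounds

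### 4.1 Stochastic Gradients

We prove Theorem 2. For $b\in[0,1]$, let $P_b$ be the following instance on $\mathbb R^m$. The sample loss is $x\mapsto\xi\,x[I]$, where $I$ is a uniformly random coordinate and $\xi\in\{\pm1\}$ is independent of $I$ with mean $b$. Thus $g_t=\xi_t\mathbf e_{I_t}$, and the objective is linear with slope $\mu=b/\sqrt m$.

Join two times if they form a visible pair and have the same coordinate. Call the connected components *clusters*. We choose the dimension $m$ and a bound $S\ge\mathbb E\sum_{\mathcal C}|\mathcal C|^2$ as follows.

| Horizon | $m$ | $S$ |
|---|---|---|
| episodic | $1$ | $2kT$ |
| sliding, $k\le\sqrt T$ | $2k$ | $3T$ |
| sliding, $k>\sqrt T$ | $1$ | $T^2$ |

The first and last bounds are immediate. For the middle one, whatever the past, a given coordinate recurs within the next $k$ samples with probability at most $1/2$. So the number of later members in the cluster of any time has mean at most $\sum_{i\ge1}2^{-i}=1$. The sum $\sum_{\mathcal C}|\mathcal C|^2$ equals $T$ plus twice the total of these numbers, and its mean is at most $3T$.

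Set $b=\frac12S^{-1/4}$. In all three cases,
$$\mu\ge\varepsilon_k/4,\qquad m\mu\le0.6,\qquad m\le2\sqrt T.\tag{6}$$

The next lemma says that a method which stays near the origin on pure noise must also stay near it on the slope.

**Lemma 6.** *Let $\mathcal T\subseteq\{1,\dots,T+1\}$ and $K>0$. If $P_0(\max_{t\in\mathcal T}\|x_t\|>K)\le0.15$, then $P_b(\max_{t\in\mathcal T}\|x_t\|\le2TK)>1/2$.*

*Proof.* Let $\mathcal O$ consist of the internal randomness, all coordinates $I_t$, and the relative signs within each cluster. Every visible product is a function of $\mathcal O$, and hence so is every coefficient in (1).

We first compare the laws of $\mathcal O$ under $P_b$ and $P_0$. Given the coordinates, the clusters are independent. For a cluster of size $l$, the likelihood ratio of its relative signs is
$$\Lambda=\tfrac12\prod_t(1+b\xi_t)+\tfrac12\prod_t(1-b\xi_t).$$
Its second moment satisfies
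$$
\mathbb E_0\Lambda^2=\tfrac12(1+b^2)^l+\tfrac12(1-b^2)^l\le\cosh(lb^2)\le e^{l^2b^4/2}.
$$
The relative entropy for this cluster is at most $\ln\mathbb E_0\Lambda^2$. The relative entropy between the two laws of $\mathcal O$ is therefore at most $Sb^4/2=1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$.

The iterates themselves are not functions of $\mathcal O$. Let $\zeta_{\mathcal C}$ be the first sign in cluster $\mathcal C$. By (1),
$$x_t=B_{t,0}+\sum_{\mathcal C}\zeta_{\mathcal C}B_{t,\mathcal C},$$
where the vectors $B$ are functions of $\mathcal O$. Let $B^\ast$ be the largest of their norms over $t\in\mathcal T$.

Under $P_0$, the $\zeta_{\mathcal C}$ are independent uniform signs given $\mathcal O$. Flipping $\zeta_{\mathcal C}$ gives two values of $x_t$ that differ by $2B_{t,\mathcal C}$, so one of them has norm at least $\|B_{t,\mathcal C}\|$. Flipping all signs gives two values that average to $B_{t,0}$, so one has norm at least $\|B_{t,0}\|$. Consequently
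$$P_0\big(\max_{t\in\mathcal T}\|x_t\|\ge B^\ast\,\big|\,\mathcal O\big)\ge\tfrac12.$$
The hypothesis now gives $P_0(B^\ast>K)\le0.3$, and so $P_b(B^\ast>K)\le0.425$. When $B^\ast\le K$, each $x_t$ with $t\in\mathcal T$ has norm at most $(T+1)K\le2TK$. ∎

*Proof of Theorem 2.* Suppose $\varepsilon<\varepsilon_k/8$. By (6), $\varepsilon<\mu/2$.

**Condition (a).** Let $Q$ be the instance whose sample loss is $|x[I]|$ with probability $1/(20T)$, and is drawn from $P_0$ otherwise. Its objective is $\|x\|_1/(20Tm)$. Applying (a) with $u=0$ shows that, with probability at least $0.9$ under $Q$,
$$\|\hat x\|\le20Tm\varepsilon r\le6Tr.$$
The runs on $Q$ and $P_0$ can be coupled to agree with probability at least $0.95$. Hence $P_0(\|\hat x\|>6Tr)\le0.15$.

By Lemma 6, $\|\hat x\|\le12T^2r$ with probability greater than $1/2$ under $P_b$. Let $u$ have norm $25T^2r$ and point along the negative mean gradient of $P_b$. On that event,
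$$F(\hat x)-F(u)\ge\mu(\|u\|-\|\hat x\|)\ge\mu\|u\|/2>\varepsilon\|u\|_r .$$
This contradicts (a).

**Condition (b).** The origin minimizes the objective of $P_0$. By (b) and Lemma 6, with probability greater than $1/2$ under $P_b$, all iterates have norm at most $2TMr$.

Put $a=4TMr$, and replace each sample loss of $P_b$ by $\max\{\xi\,x[I],-a\}$. The new objective is minimized at $u^\star=-a(1,\dots,1)$, and $r\le\|u^\star\|=a\sqrt m\le6MT^2r$. On the event above, the method receives the same gradients as on $P_b$. Every coordinate of $\hat x$ then lies in $[-a/2,a/2]$, so
$$F(\hat x)-F(u^\star)\ge ba/2=\mu\|u^\star\|/2>\varepsilon\|u^\star\|_r .$$
This contradicts (b). ∎

### 4.2 Adversarial Gradients

We prove the second half of Theorem 3. As in the lower bound for budgeted perceptrons [20], we cycle through $k+1$ orthogonal vectors. Let $g_t=\xi_t\mathbf e_{I_t}$, where $I_t$ cycles through the $k+1$ coordinates and the signs $\xi_t$ are arbitrary.

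The visible products do not depend on the signs, so neither do the coefficients in (1). Hence $\Psi(\xi)=\sum_t\langle g_t,x_t\rangle$ is a multilinear polynomial with at most $T^2$ monomials and no constant term.

The guarantee at $u=0$ gives $\Psi\le\varepsilon Tr$ for all signs. Under uniform signs $\Psi$ has mean zero, so each of its coefficients has magnitude at most
$$\mathbb E|\Psi|=2\,\mathbb E\max\{\Psi,0\}\le2\varepsilon Tr.$$
With $D=2T^2r$, it follows that $\Psi(1,\dots,1)\ge-\varepsilon TD$.

When all signs are positive, $\|\sum_tg_t\|\ge T/\sqrt{k+1}$. Choose $u$ of norm $D$ opposite to this sum. Then
$$\varepsilon TD\ge\mathcal R(u)\ge\frac{TD}{\sqrt{k+1}}-\varepsilon TD,$$
which gives $\varepsilon\ge1/(2\sqrt{k+1})$. ∎

## 5 Conclusion

For Lipschitz convex problems, the range of the gradient correlations available to a tuner determines its best possible rate. Within our model, a constant horizon loses a factor of about $T^{1/4}$ against tuned SGD, however the correlations are processed. A horizon comparable to the whole run, as in Mechanic, is necessary for deterministic worst-case regret of order $\sqrt T$. Under unbiased noise, a sliding window of about $\sqrt T$ already suffices.

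Two questions seem natural. Can the rotating handoff be turned into a wrapper for an arbitrary base optimizer? And what horizon is needed to find stationary points of nonconvex objectives at the tuned rate?

## References

[1] A. Cutkosky, A. Defazio, H. Mehta. Mechanic: A learning rate tuner. NeurIPS, 2023. arXiv:2306.00144.

[2] L. Almeida, T. Langlois, J. Amaral, A. Plakhov. Parameter adaptation in stochastic optimization. In *On-Line Learning in Neural Networks*, 1999.

[3] A. G. Baydin, R. Cornish, D. Martínez-Rubio, M. Schmidt, F. Wood. Online learning rate adaptation with hypergradient descent. ICLR, 2018.

[4] H. Kesten. Accelerated stochastic approximation. *Annals of Mathematical Statistics*, 1958.

[5] Y. Wu, M. Ren, R. Liao, R. Grosse. Understanding short-horizon bias in stochastic meta-optimization. ICLR, 2018.

[6] Y.-C. Chu, W. Gao, Y. Ye, M. Udell. Provable and practical online learning rate adaptation with hypergradient descent. arXiv:2502.11229, 2025.

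[7] R. Das, N. Patel, M. Razaviyayn, V. Mirrokni. Less is more: Convergence benefits of fewer data weight updates over longer horizon. arXiv:2602.19510, 2026.

[8] M. Streeter, H. B. McMahan. No-regret algorithms for unconstrained online convex optimization. NeurIPS, 2012.

[9] F. Orabona, D. Pál. Coin betting and parameter-free online learning. NeurIPS, 2016.

[10] A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.

[11] Y. Carmon, O. Hinder. Making SGD parameter-free. COLT, 2022.

[12] M. Ivgi, O. Hinder, Y. Carmon. DoG is SGD's best friend: A parameter-free dynamic step size schedule. ICML, 2023.

[13] Y. Carmon, O. Hinder. The price of adaptivity in stochastic convex optimization. COLT, 2024.

[14] J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. ICML, 2020.

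[15] A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.

[16] M. Zhang, J. Lucas, G. Hinton, J. Ba. Lookahead optimizer: $k$ steps forward, 1 step back. NeurIPS, 2019.

[17] J. Lawrence, A. Kalinsky, H. Bradfield, Y. Carmon, O. Hinder. The sample complexity of parameter-free stochastic convex optimization. Preprint, 2025.

[18] F. Orabona, J. Keshet, B. Caputo. The Projectron: A bounded kernel-based perceptron. ICML, 2008.

[19] P. Kwiat, H. Weinfurter, T. Herzog, A. Zeilinger, M. Kasevich. Interaction-free measurement. *Physical Review Letters*, 1995.

[20] O. Dekel, S. Shalev-Shwartz, Y. Singer. The Forgetron: A kernel-based perceptron on a budget. *SIAM Journal on Computing*, 2008.

## A Limitations

The horizon restricts which statistics a method may observe. It does not restrict memory. The lower bounds do not cover methods that read loss values or linear sketches of gradients. Correlations with an exponential moving average are covered only if the average is truncated.

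For guarantees stated only at minimizers, Theorem 2 assumes bounded queries. We do not know whether that assumption can be removed.

Relay needs the budget $T$ and a bound on the gradient norms, and it uses restarts and extra probes. Theorem 1 shows what hypergradient information can achieve, but it is not an analysis of the usual hypergradient update. We have not optimized constants or logarithms, and we report no experiments.

## B Theoretical Analysis

### B.1 Concentration

We use the maximal Azuma–Hoeffding inequality in the following form. If $X_1,\dots,X_N$ are adapted with $|X_i|\le h$ and conditional means $m_i$, then for either sign, with probability at least $1-e^{-\iota}$,
$$\pm\sum_{i\le t}(X_i-m_i)\le h\sqrt{2N\iota}\quad\text{for all }t\le N.$$
The measurements of the anchor require a bound in terms of their observed squares.

**Lemma 7.** *Let $(a_i)$ be a finite adapted sequence with conditional means $m_i$, and suppose $\sum_ia_i^2\le B^2$ almost surely, for a constant $B>0$. For $\iota\ge1$, with probability at least $1-2e^{-\iota}$, all partial sums satisfy $|\sum_{i\le t}(a_i-m_i)|\le3B\iota$.*

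*Proof.* Take $\lambda=\pm1/(2B)$, so that $|\lambda a_i|\le1/2$. The process $\prod_{i\le t}(1+\lambda a_i)e^{-\lambda m_i}$ is a nonnegative supermartingale. By Ville's inequality, it stays below $e^\iota$ with probability at least $1-e^{-\iota}$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, on that event $\lambda\sum_{i\le t}(a_i-m_i)\le\iota+1/4$. A union bound over the two signs proves the claim. ∎

### B.2 A Single Run

**Lemma 8.** *Let $\iota\ge1$. With probability at least $1-5e^{-\iota}$, $\mathrm{Run}(R,N,\iota)$ has both of the following properties.*

1. *Every recorded score satisfies $U_t\ge F(\bar y_t)-F(0)$.*
2. *Some recorded score satisfies*
$$U_t\le\min_{\|u\|\le R}F(u)-F(0)+72R\sqrt{\frac{\iota}{\rho N}} .$$

*Proof.* Extend all martingale differences by zero after the run ends.

**Accuracy of the scores.** Probes are made only while $E\le H^2$. By (5), the decreases in $\|q\|^2$ over all handoffs therefore total at most $H^2$. By Lemma 4, the increments of $A$ have sum of squares at most $(\rho\kappa H)^2$. By (2), their conditional means telescope to $F(w)-F(0)$. Lemma 7 shows that, with probability at least $1-2e^{-\iota}$, throughout the run,
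$$
|A-F(w)+F(0)|\le3\rho\kappa H\iota\le3H\sqrt{\iota/N}.
$$

The other term of $L_t$ has conditional mean $F(y_t)-F(w)$ and magnitude at most $\|q\|\le H$. With probability at least $1-2e^{-\iota}$, all its centered partial sums have magnitude at most $H\sqrt{2N\iota}$. On the intersection of these events, every recorded $t$ satisfies
$$
\Big|\sum_{i\le t}\big(L_i-F(y_i)+F(0)\big)\Big|\le(3+\sqrt2)H\sqrt{N\iota}\le W.\tag{7}
$$
Together with Jensen's inequality, this proves the first property.

**Existence of a good score.** Let $u$ minimize $F$ over the ball of radius $R$, and set
$$\bar\Phi=\frac{H^2}{4\sigma}=576\,\sigma N\iota.$$
Initially $\Phi_1\le R^2/(2\rho\sigma)=32\sigma N\iota<\bar\Phi$. Let $\tau$ be the first $t$ with $\Phi_{t+1}>\bar\Phi$, or $N$ if there is none.

Since $\rho\le1/2$, we have $E\le4\sigma\Phi$. The run therefore cannot end before step $\tau$, and $U_\tau$ is recorded. The algorithm does not need to know $\tau$, because it scores every prefix.

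For $t\le\tau$, Lemma 5 gives $\|y_t-u\|\le H/\sqrt2$. By convexity, the conditional mean of $\langle g^{(t)},y_t-u\rangle$ is at least $F(y_t)-F(u)$. Apply Azuma–Hoeffding to the sum stopped at $\tau$, and then use Lemma 5. With probability at least $1-e^{-\iota}$,
$$
\sum_{t\le\tau}\big(F(y_t)-F(u)\big)\le\Phi_1-\Phi_{\tau+1}+\frac{\sigma N}2+H\sqrt{N\iota}.
$$
Combining this with (7) and $H\sqrt{N\iota}=48\sigma N\iota$ gives
$$
\begin{aligned}
\tau\big(U_\tau-F(u)+F(0)\big)
&\le\Phi_1+\frac{\sigma N}2+H\sqrt{N\iota}+2W-\Phi_{\tau+1}\\
&\le\big(32+\tfrac12+528\big)\sigma N\iota-\Phi_{\tau+1}\\
&\le\bar\Phi-\Phi_{\tau+1}.
\end{aligned}
$$
If $\tau<N$, the last expression is negative. If $\tau=N$, it is at most $\bar\Phi$. In both cases,
$$U_\tau-F(u)+F(0)\le\frac{\bar\Phi}N=576\,\sigma\iota=72R\sqrt{\frac\iota{\rho N}}.\qquad∎$$

### B.3 Proof of Theorem 1

Sections 3.1 and 3.3 verified the horizon and the query budget. Apply Lemma 8 to each run, conditionally on the earlier runs. The failure probabilities sum to at most $\sum_j\delta/(j(j+1))=\delta$. Assume from now on that no failure occurs.

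Let $U\le0$ be the final lowest score. By the first property in Lemma 8,
$$F(\hat x)-F(0)\le U\le0.\tag{8}$$
If run $j$ is executed, then $N_j\ge T/(12j^2)$, and its parameter $\rho_j$ satisfies
$$
\sqrt{\frac{\iota_j}{\rho_jN_j}}=\max\Big\{\sqrt{\frac{2\iota_j}{N_j}},\ \frac{\kappa^{1/2}\iota_j^{3/4}}{N_j^{1/4}}\Big\}.
$$
The bounds on $\kappa$ in Section 3.1 give $\kappa^{1/2}T^{-1/4}\le C\varepsilon_k$, and also $T^{-1/2}\le\varepsilon_k$. So the second property in Lemma 8 gives
$$
U\le F(v)-F(0)+\beta_jR_j\quad\text{for all }\|v\|\le R_j,\qquad\text{where }\beta_j=Cj\,\iota_j^{3/4}\varepsilon_k.\tag{9}
$$

Fix $u$, and let $\ell$ be as in the theorem, so that $\|u\|_r\le R_\ell\le2\|u\|_r$.

**Case 1: run $\ell$ is executed.** By (8) and (9), $F(\hat x)-F(u)\le2\beta_\ell\|u\|_r$.

**Case 2: the score test ends the loop after a run $j<\ell$.** Then $\|u\|>R_j$ and $U\ge-R_j/\sqrt T$. Put $v=R_ju/\|u\|$. By convexity and (9),
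$$
F(u)-F(0)\ge\frac{\|u\|}{R_j}\big(F(v)-F(0)\big)\ge-\big(\beta_j+T^{-1/2}\big)\|u\|.
$$
By (8) and $\beta_j\le\beta_\ell$, we obtain $F(\hat x)-F(u)\le(\beta_\ell+\varepsilon_k)\|u\|$.

**Case 3: the loop ends because $N_j=0$ for some $j\le\ell$.** Then $T<6\ell^2$, so $\ell\varepsilon_k\ge1/\sqrt6$. The claim follows from $F(\hat x)\le F(0)\le F(u)+\|u\|$.

It remains to bound the queries. Within a run, $\|q\|\le\sigma N$ and $\|z\|\le\rho\sigma N$. Thus $\|w\|\le\sigma N$ between handoffs. By the bound on partial sums in Lemma 4, every query and candidate has norm at most $2\sigma N$. Since $1/\rho\le4\sqrt{N\iota}$, this is at most $RT^{3/4}/2$.

Let $u^\star$ be a minimizer. Every score is at least $F(u^\star)-F(0)\ge-\|u^\star\|$. The loop can therefore pass beyond run $j$ only if $R_j<\sqrt T\|u^\star\|$. All executed runs have $R\le2\sqrt T\|u^\star\|_r$, so all queries and candidates have norm at most $T^{5/4}\|u^\star\|_r$. Any unused queries are placed at the origin. ∎

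### B.4 The Upper Bound in Theorem 3

We combine Lemma 5 with the reward-doubling idea of Streeter and McMahan [8]. Play $y=w+q$ with $\rho=1/2$, and make no probes. After every $k+1$ steps, set $w\leftarrow w+q/2$ and $q\leftarrow0$. Start with $\sigma_1=r/\sqrt k$. Whenever $E>8\sigma^2T$, begin a new epoch with $w=q=0$, $E=0$ and $\sigma$ doubled. Updating $E$ needs only products at lag at most $k$.

Lemma 5 with $u=0$ bounds the linear loss of an epoch by $\sigma T/2-E/(4\sigma)$. This is at most $\sigma T/2$ for any epoch, and at most $-3\sigma T/2$ for a completed one. If there are $J$ epochs, the total linear loss is at most
$$\frac{\sigma_JT}2-\frac{3T}2(\sigma_J-\sigma_1)=\Big(\frac32-2^{J-1}\Big)\frac{rT}{\sqrt k}.$$

A step increases $\sqrt E$ by at most $\sigma$, so every epoch ends with $E\le16\sigma^2T$. By (5), $E/\sigma^2$ is the sum of the squared norms of the gradient sums over the epoch's blocks. There are at most $2T/k$ blocks. By Cauchy–Schwarz, the gradient sum of the epoch has norm at most $\sqrt{(2T/k)\cdot16T}\le6T/\sqrt k$. Therefore
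$$
\mathcal R(u)\le\frac T{\sqrt k}\Big(\frac32r+6J\|u\|-2^{J-1}r\Big).
$$
Since $J\le2\cdot2^{J/2}$, the quantity $6J\|u\|-2^{J-1}r$ can be positive only if $2^{J/2}<24\|u\|/r$. It is thus at most $C\|u\|\ln(2+\|u\|/r)$, which completes the proof. ∎
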